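# Put Not Your Trust in Curators: With Enough Churn, Everlasting Privacy Is Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor and Vexler study the repeated collection of statistics about the users who are currently online, under a privacy guarantee that never expires. Their mechanisms memoize locally private reports. We ask how much more can be done with a shuffler, secure aggregation or a fully trusted curator.

Let $n$ out of $N$ users be online in each round. Consider any statistical task on a finite domain whose distributions are all at most $\kappa$ times one reference distribution. Binary classification under a known marginal has $\kappa=2$, and $\kappa$ never needs to exceed the domain size. Assume that $N\ge2\kappa n$, that $\varepsilon\le1$, and that $\delta$ is at most a small multiple of $1/n$. We give information-theoretic reductions, each slightly increasing the failure probability, that show the following.

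- If a trusted curator solves the task with everlasting $(\varepsilon,\delta)$-privacy, then a non-interactive $\varepsilon$-locally private protocol solves it with $O(\varepsilon^2n^4\log\kappa)$ users.
- If $N\gg\kappa n(1+\varepsilon^2n)$ and $\delta\ll1/(n\log\kappa)$, then $22n$ users suffice, with public coins, and with $2\varepsilon$ in place of $\varepsilon$ when $\delta>0$.
- Suppose that the distribution of each answer does not depend on who was online earlier, as for any permanent state mechanism behind a shuffler. Then privacy for $O(\kappa\varepsilon^2n^2)$ rounds already implies the first conclusion. For $\kappa=2$ and $\delta>0$, this number of rounds is optimal up to logarithmic factors in $n$ and $1/\delta$.

We also determine the cost of preventing tracking with a curator. Untrackability for $k$ rounds adds $\tilde O(\sqrt k/n)$ to the error of estimating the mean of a bit, at constant privacy parameters, and error of order $\min\{1,\sqrt k/n\}$ is necessary.

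## 1 Introduction

A browser vendor wants to learn something every day about the users who were active that day: which setting they changed, say, or which rule predicts a crash. The users' data stays the same, but the set of active users does not. Yesterday's answer cannot be reused, and every new answer leaks a little more about the same people.

The vendor has two standard options. It can compute each answer on a trusted server with fresh noise. This gives the full power of central differential privacy, but with $n$ users a day the budget runs out after about $\varepsilon^2n^2$ days. Alternatively, every user can randomize their value once and repeat the result forever. This is *memoization* [EPK14, DKY17]. It gives what Naor and Vexler [NV20] call *everlasting privacy*, and they show that it also exposes users to tracking. Moreover, it confines the vendor to the non-interactive local model, which can need exponentially more users than the central model [KLNRS08].

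One would expect a vendor with a trusted server to have a third option. The server can keep secrets, correlate its noise across users and days, and memoize joint functions of many users. Naor and Vexler work in the local model, and end by asking whether everlasting privacy is too much to demand and what changes if privacy only has to last for a long time. We take up these questions with no restriction on trust. Once enough of the population is offline in each round, everlasting privacy itself forces the local model, up to a polynomial in the number of users.

### 1.1 Our Contributions

There are $N$ users, and $n$ of them are online in each round. A task is *$\kappa$-smooth* if all of its distributions are at most $\kappa$ times one reference distribution. In the informal statements below, $\varepsilon\le1$ and $\delta\ll1/n$, and the failure probability may grow by a small constant plus $e^{-\Omega(n)}$. The reductions need not be computationally efficient.

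**Theorem 1.1 (informal).** *Suppose that a trusted curator solves a $\kappa$-smooth task with everlasting $(\varepsilon,\delta)$-privacy.*

1. *If $N\ge2\kappa n$, then a non-interactive $\varepsilon$-locally private protocol solves it with $O(\varepsilon^2n^4\log\kappa)$ users.*
2. *If $N\gg\kappa n(1+\varepsilon^2n)$ and $\delta\ll1/(n\log\kappa)$, then a non-interactive public-coin protocol solves it with $22n$ users. Its local privacy parameter is $\varepsilon$ if $\delta=0$, and $2\varepsilon$ otherwise.*

Memoization gives the converse. So for large populations, memoizing a local report is optimal up to constants for *every* statistical task on a finite domain, whoever is trusted. For binary classification under a known marginal, the first part applies as soon as at most a quarter of the users are online. These results are in Section 5.

Theorem 1.1 uses exponentially many rounds, and for general curators this cannot be avoided. Far fewer rounds suffice for curators that are *history-oblivious*, meaning that the distribution of each single answer does not depend on who was online in other rounds. Their answers may still be correlated in any way.

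**Theorem 1.2 (informal).** *For a history-oblivious curator, the first part of Theorem 1.1 only needs privacy for $O(\kappa\varepsilon^2n^2)$ rounds.*

For constant $\kappa$ this is a dichotomy. Either the task has a local protocol with $\mathrm{poly}(n)$ users, which memoization sustains forever, or no history-oblivious curator lasts beyond $O(\varepsilon^2n^2)$ rounds. That is the scale at which fresh noise fails. Section 4 gives the formal statement and shows that the number of rounds is nearly optimal.

Section 6 turns to tracking. A curator can make any local protocol with $m$ users both everlasting and untrackable for any $k$ rounds, using $\tilde O(m\sqrt k)$ online users at constant privacy parameters. For the mean of a bit the error is $\tilde O(1/\sqrt n+\sqrt k/n)$, and the second term is necessary until the error is constant.

Both reductions start from one observation. Draw a population from the reference distribution $\pi$, and mark each user of value $u$ with probability $p(u)/(\kappa\pi(u))$. The marked users are a sample from $p$. So a single population contains samples from all the distributions of the task, and the curator has to be ready for each of them within one privacy budget.

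## 2 Preliminaries

### 2.1 Differential Privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. A mechanism on $U^N$ is *$(\varepsilon,\delta)$-DP* if inputs that differ in one coordinate give $(\varepsilon,\delta)$-close outputs. A mechanism on $U$ is *$(\varepsilon,\delta)$-LDP* if any two inputs do. We omit $\delta$ when it is zero.

Throughout, $0<\varepsilon\le1$, the domain $U$ is finite, and $C$ denotes a large enough absolute constant. For $\phi:U\to\mathbb R$ and a distribution $p$ we write $\phi(p)=\mathbb E_{u\sim p}\phi(u)$.

*Randomized response* maps $a\in\{\pm1\}$ to $Ba$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and to $-Ba$ otherwise, where $B=\frac{e^\varepsilon+1}{e^\varepsilon-1}\le3/\varepsilon$. It is unbiased and $\varepsilon$-LDP.

**Theorem 2.1 ([DRV10, DR14]).** *Let $0<\gamma\le1$ and $0<\delta\le1/2$.*

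1. *Composing $k$ mechanisms, each $\gamma/(C\sqrt{k\ln(1/\delta)})$-DP, gives $(\gamma,\delta)$-DP. Each mechanism may have its own pair of neighboring inputs.*
2. *Two vectors at Euclidean distance at most $\Delta$ become $(\gamma,\delta)$-close when independent Gaussian noise of standard deviation $C\Delta\sqrt{\ln(1/\delta)}/\gamma$ is added to each coordinate.*

### 2.2 Background

**Limits on Repeated Answers.** Dinur and Nissim [DN03] showed that many accurate subset sums reveal a database. Dwork, Naor and Vadhan [DNV12] showed that a *stateless* mechanism can answer only about $n^2$ counting queries. Theorem 1.2 has the same threshold, but it allows arbitrary correlated state. Some tasks then survive forever, and the theorem identifies them. Jain et al. [JRSS23] proved gaps between one-time and continual release for specific tasks. Cohen et al. [CDK+26] proved polynomial error bounds for counting queries whose answers must be nearly insensitive to earlier queries. These works bound the error of particular problems, whereas we convert a curator for a general task into a local protocol.

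**Models Close to the Local Model.** Kasiviswanathan et al. [KLNRS08] related local privacy to statistical queries. Amin, Joseph and Mao [AJM20] showed that pure pan-privacy against repeated intrusions is equivalent to sequentially interactive local privacy. Cheu and Ullman [CU21] used a hybrid argument to carry lower bounds of the local type over to pan-privacy and robust shuffle privacy. In those models the adversary sees internal state or corrupts participants. Ours sees only the published answers.

**Techniques We Borrow.** Obtaining a distribution over statistical queries by duality follows Feldman [Fel17]. Fitting a distribution to noisy local answers follows the projection mechanism of [BBNS19]. The one-bit rejection step comes from [KLNRS08, BS15], and the passage from approximate to pure local privacy is in the spirit of [BNS18]. Reducing correlations by revealing a few coordinates is due to Montanari [Mon08] and to Raghavendra and Tan [RT12]. Section 6 uses private sampling [RSSS21] and fingerprinting [BUV14, DSSUV15].

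## 3 Curators and Changing Populations

### 3.1 Definitions of Tasks and Curators

**Definition 3.1 (Task).** A *task* consists of a family $\mathcal P$ of distributions on $U$, a finite set $Y$ of answers, and a set $\mathrm{Good}(p)\subseteq Y$ for each $p\in\mathcal P$. For an integer $\kappa\ge2$, the task is *$\kappa$-smooth* if there is a distribution $\pi$ with $p(u)\le\kappa\pi(u)$ for all $p\in\mathcal P$ and $u\in U$.

This covers estimation, testing and learning. Taking $\pi$ uniform shows that every task is $|U|$-smooth. Learning binary labels under a fixed marginal is $2$-smooth, even agnostically: let $\pi$ attach a uniformly random label.

**Definition 3.2 (Local Protocol).** In a *local protocol*, each of $m$ users applies the same LDP randomizer with finite range, and an aggregator computes an answer from the reports. In a *public-coin* protocol, both may depend on a shared random string, and privacy holds for each value of that string. The protocol has *failure probability* $\beta$ if, for all $p\in\mathcal P$, on inputs drawn from $p^m$ its answer lies in $\mathrm{Good}(p)$ with probability at least $1-\beta$.

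**Definition 3.3 (Curator).** A *$k$-round curator* holds the values $x\in U^N$ of all users. In round $t\le k$ it receives a set $S_t\subseteq[N]$ of $n$ online users and publishes an answer $y_t$. It may use any state and any amount of computation. We call $(S_1,\dots,S_k)$ the *schedule*.

- It is *$(\varepsilon,\delta)$-private* if $x\mapsto(y_1,\dots,y_k)$ is $(\varepsilon,\delta)$-DP for each fixed schedule.
- It has *failure probability* $\beta$ if the following holds for every schedule, round $t$ and $p\in\mathcal P$. When the values in $S_t$ are drawn from $p^n$ and the other values are fixed arbitrarily, $y_t\in\mathrm{Good}(p)$ with probability at least $1-\beta$.

An *everlasting* curator meets these requirements for schedules of every finite length.

**Definition 3.4 (History-Oblivious Curator).** A curator is *history-oblivious* if, for every $x$ and every schedule, the marginal distribution of $y_t$ depends only on $(x,t,S_t)$.

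### 3.2 Discussion

Every $\varepsilon$-LDP protocol with $n$ users gives an everlasting $\varepsilon$-private curator with the same failure probability, for every $N$. Draw the public coins and each user's report once, and in each round aggregate the reports of the online users. This curator is history-oblivious.

A curator can simulate a shuffler or secure aggregation, so our impossibility results cover these too. If the users run a permanent state mechanism in the sense of [NV20], and each round is aggregated separately, the curator is history-oblivious. This stays true when the states come from a trusted setup that sees everyone's data.

There is also an example that involves no passage of time. Suppose that a data holder publishes one DP synopsis, from which an analyst can solve the task for any specified set of $n$ people. The synopsis defines an everlasting curator, so Theorem 1.1 applies to it.

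Some churn is necessary. If $N=n$, the curator can run a central mechanism once and repeat its answer.

## 4 Long-Lasting Privacy for History-Oblivious Curators

**Theorem 4.1.** *Consider a $\kappa$-smooth task, let $0<\eta<1$, and assume*
$$N\ge2\kappa n,\qquad\delta\le\frac{\eta}{32n},\qquad k\ge\frac{2^{13}\kappa\varepsilon^2n^2}{\eta^2}.$$
*Suppose that a history-oblivious $(\varepsilon,\delta)$-private $k$-round curator has failure probability $\beta$. Then an $\varepsilon$-LDP protocol without public coins has failure probability at most $\beta+2\eta+e^{-n/4}$ with $\lceil C\varepsilon^2n^4\eta^{-6}\ln\kappa\rceil$ users.*

The proof, in Appendix B, has three steps.

1. If the curator answers differently under $p$ and $p'$, a hybrid argument locates about a $1/n$ share of the difference in one user. An attacker can test a new pair in every round against the same user. Privacy then forces a *single* bounded query to separate these $k$ pairs on average.
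2. By smoothness, a query that separates $k$ random pairs also separates fresh ones. Duality gives one distribution over queries that separates all pairs that the curator treats differently.
3. Local users answer queries from this distribution. The aggregator fits a distribution to their reports and simulates the curator on it.

In the *parity* task, $p_c$ is the distribution of $(a,\langle c,a\rangle\bmod2)$ for uniform $a\in\{0,1\}^d$, and $\mathrm{Good}(p_c)=\{c\}$. It is $2$-smooth.

**Corollary 4.2.** *Let $n\ge12$, $N\ge4n$ and $\delta\le1/(96n)$. A history-oblivious $(\varepsilon,\delta)$-private $k$-round curator for parity with failure probability $1/4$ needs*
$$n=\Omega\big(\min\{\sqrt k,\,2^{d/2}\}/\varepsilon\big).$$
*For $\delta>0$, such a curator exists whenever $n\ge Cd\sqrt{k\ln(1/\delta)}/\varepsilon$.*

Applied to memoization, the lower bound recovers the fact that local protocols for parity need $2^{\Omega(d)}$ users. Now take $d=\lceil\ln^2n\rceil$. A history-oblivious curator then lasts for $\Omega(\varepsilon^2n^2/(\ln^4n\,\ln(1/\delta)))$ rounds on a task that has no local protocol with $\mathrm{poly}(n)$ users. So the number of rounds in Theorem 4.1 is nearly optimal for $\kappa=2$.

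## 5 Everlasting Privacy for Arbitrary Curators

An everlasting curator can be run in advance on the schedule that lists all $n$-subsets of $[N]$. Answering from the resulting table is history-oblivious, and it preserves privacy and the failure probability. This proves the following.

**Corollary 5.1.** *If $N\ge2\kappa n$ and $\delta\le\eta/(32n)$, the conclusion of Theorem 4.1 holds for every everlasting $(\varepsilon,\delta)$-private curator.*

For larger populations we remove the polynomial loss.

**Theorem 5.2.** *Consider a $\kappa$-smooth task, let $0<\eta<1$, and assume*
$$N\ge\frac{C\kappa n(1+\varepsilon^2n)}{\eta^2},\qquad\delta\le\frac{\eta}{32n\ln\kappa}.$$
*Suppose that an everlasting $(\varepsilon,\delta)$-private curator has failure probability $\beta$. Then a public-coin local protocol with $22n$ users has failure probability at most $\beta+2\eta+2e^{-n/4}$. It is $\varepsilon$-LDP if $\delta=0$, and $2\varepsilon$-LDP otherwise.*

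The proof is in Appendix C. The public coins contain the curator's table for a *fictitious* population drawn from $\pi$. The table already holds a good answer for the unknown $p$, in the entry for a set of marked users, and the real users only have to point to such an entry. Each real user takes a fictitious identity and accepts it with probability proportional to how well their own value explains the public information. This is locally private because the table is private. The real users act independently, whereas the true marks are correlated given the table. Revealing some of the fictitious values removes almost all of this correlation.

**Long-Lasting versus Everlasting.** History-obliviousness cannot be dropped from Theorem 4.1. Private multiplicative weights [HR10] answers $K$ adaptive counting queries on $N$ rows from a universe $X$, to any fixed constant accuracy, once $N\ge\mathrm{poly}(\log K,\log|X|,\log(1/\delta),1/\varepsilon)$. Take $N=4n$ and rows $(i,x_i)$. In each round ask, for every parity, how many online users it mislabels. This solves parity for $k$ rounds with $n=\mathrm{poly}(d,\log k,\log(1/\delta),1/\varepsilon)$. An everlasting curator needs $n=\Omega(2^{d/2})$, by Corollary 4.2 applied to its table. So with a general curator, everlasting privacy can cost exponentially more than long-lasting privacy.

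## 6 Preventing Tracking with a Curator

We adapt the definition of [NV20] to an adversary who sees the curator's answers.

**Definition 6.1.** A curator is *$(\gamma,\delta)$-untrackable for $k$ rounds* if the following holds whenever $x_i=x_{i'}$. Take a schedule that never uses $i'$, and form a second schedule by replacing $i$ with $i'$ in any set of rounds. Then the answers in any $k$ fixed rounds are $(\gamma,\delta)$-close under the two schedules.

Both constructions below are chains in the sense of [NV20]. A memoized local randomizer protects the value, and a fresh central mechanism protects the memoized state.

**Theorem 6.2.** *Let $0<\gamma,\eta\le1$ and $0<\delta\le1/2$. Suppose that a public-coin $\varepsilon$-LDP protocol with $m$ users has failure probability $\beta$. Then for*
$$n=O\!\left(m\Big(\frac{\sqrt{k\ln(1/\delta)}}{\gamma}+\ln\frac{2m}{\eta}\Big)\right)$$
*and every $N\ge n$, there is an everlasting $\varepsilon$-private curator that is $(\gamma,\delta)$-untrackable for $k$ rounds and has failure probability at most $\beta+\eta+e^{-m/4}$.*

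For $U=\{\pm1\}$, say that a curator with real answers has *error* $\alpha$ if $\mathbb E\big(y_t-\frac1n\sum_{i\in S_t}x_i\big)^2\le\alpha^2$ for every $x$, schedule and round.

**Theorem 6.3.** *Let $0<\gamma\le1$.*

1. *For $0<\delta\le1/2$, there is an everlasting $\varepsilon$-private curator that is $(\gamma,\delta)$-untrackable for $k$ rounds and has error*
$$O\!\left(\frac1{\varepsilon\sqrt n}+\frac{\sqrt{k\ln(1/\delta)}}{\varepsilon\gamma n}\right).$$
*It only needs the sum of the online users' reports.*
2. *Let $N\ge2n$ and $\delta\le1/(100n)$. Every $(\varepsilon,\delta)$-private $k$-round curator that is $(\gamma,\delta)$-untrackable for $k$ rounds has error at least $\min\{1/3,\ \sqrt k/(6e^{\varepsilon+\gamma}n)\}$.*

In the local mechanisms of [NV20], the cost of untrackability multiplies the error of randomized response. With secure summation it is added to that error, and it is of lower order until $k$ is about $\gamma^2n/\ln(1/\delta)$. The proofs are in Appendix D.

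## 7 Conclusions and Open Problems

Memoization is usually seen as a way to manage without trust. With enough churn, trust does not substantially enlarge the set of statistical tasks that can be solved forever. Several questions remain.

1. What is the right exponent of $n$ in Theorem 4.1? We do not know the optimal trade-off between the population size and the number of local users.
2. Which tasks can a general curator solve for exponentially many rounds? Linear queries are an example when $N=O(n)$.
3. Is there an efficient reduction, and does the equivalence hold for computational privacy?

## Appendix A: Tools

We assume that $\pi$ has full support. No $p\in\mathcal P$ uses a value outside the support, and a local user who holds one can replace it by a fixed value inside. Write $f_p=p/\pi$, so that $0\le f_p\le\kappa$ and $\mathbb E_\pi f_p^2\le\kappa$.

**Marks.** Let $x\sim\pi^N$. A *$p$-mark* for user $j$ is a bit $b_j\sim\mathrm{Ber}(f_p(x_j)/\kappa)$, drawn with fresh coins.

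**Lemma A.1.** *Give $p$-marks to an ordered list of $M=2\kappa n$ users, chosen independently of $x$. Except with probability $e^{-n/4}$, at least $n$ marks equal $1$. Conditioned on any such marks, the first $n$ marked users have values distributed as $p^n$, independently of all other values.*

*Proof.* The pairs $(x_j,b_j)$ are independent, and $\Pr[x_j=u,\ b_j=1]=p(u)/\kappa$. This gives the second claim. The number of marked users is binomial with mean $2n$, so the first claim is a Chernoff bound. ∎

**Lemma A.2.** *Let $u\mapsto Q_u$ be $(\varepsilon,\delta)$-LDP with finite range. Put $Q=\sum_u\pi(u)Q_u$ and $\ell_z(u)=Q_u(z)/Q(z)$. Let $\tilde\ell_z(u)$ be $\ell_z(u)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $|\tilde\ell_z(u)-1|\le2\varepsilon$, and for every $u$,*
$$\mathbb E_{z\sim Q}|\ell_z(u)-\tilde\ell_z(u)|\le2\delta.$$

*Proof.* The first claim holds because $\varepsilon\le1$. By averaging, $Q_u$ and $Q$ are $(\varepsilon,\delta)$-close. Hence $\mathbb E_Q(\ell_z(u)-e^\varepsilon)_+=\max_E\,(Q_u(E)-e^\varepsilon Q(E))\le\delta$. In the same way $\mathbb E_Q(e^{-\varepsilon}-\ell_z(u))_+\le\delta$. ∎

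**Lemma A.3.** *Let $\ell:U\to(0,\infty)$, and consider the mechanism $u\mapsto\mathrm{Ber}(\ell(u)/(1+e^\varepsilon))$. It is $\varepsilon$-LDP if $\min\ell\le1$ and $\max\ell\le e^\varepsilon\min\ell$. It is $2\varepsilon$-LDP if $e^{-\varepsilon}\le\ell\le e^\varepsilon$.*

*Proof.* Only the output $0$ needs checking. In the first case, with $a=\min\ell\le1$, its probability ratio is at most $\frac{1+e^\varepsilon-a}{1+e^\varepsilon-e^\varepsilon a}\le e^\varepsilon$. In the second case it is at most $1+e^\varepsilon-e^{-\varepsilon}\le e^{2\varepsilon}$. ∎

**Fact A.4 (Symmetrization and contraction; see [SB14, Lemmas 26.2 and 26.9]).** *Let $\xi_1,\dots,\xi_m$ be i.i.d., let $\mathcal F$ be a class of functions into a bounded interval, and let $g(\xi,\cdot)$ be $L$-Lipschitz on that interval. For independent uniform signs $s_j$ and either choice of $\pm$,*
$$\mathbb E\sup_{f\in\mathcal F}\pm\Big(\frac1m\sum_jg(\xi_j,f(\xi_j))-\mathbb E\,g(\xi,f(\xi))\Big)\le\frac{2L}m\,\mathbb E\sup_{f\in\mathcal F}\sum_js_jf(\xi_j).$$

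## Appendix B: Proofs for Section 4

Put $M=2\kappa n$ and $\tau=\eta/(32\varepsilon n)$. The assumption on $k$ says that $k\ge8\kappa/\tau^2$.

For $b\in\{0,1\}^M$, let $S(b)$ be the set of the first $n$ indices with $b_j=1$. The *round-$t$ answer for $(x,b)$* is the curator's answer on data $x$ when $S_t=S(b)$. If $b$ has fewer than $n$ ones, it is a fixed default in $Y$. Since the curator is history-oblivious, its distribution is well defined.

Let $A_{p,t}$ be the distribution of this answer when $x\sim\pi^N$ and $b$ consists of $p$-marks. By Lemma A.1,
$$A_{p,t}(\mathrm{Good}(p))\ge1-\beta-e^{-n/4}.\tag{B.1}$$
Call $p,p'\in\mathcal P$ *far* if $\frac1k\sum_t\mathrm{TV}(A_{p,t},A_{p',t})\ge\eta$, where $\mathrm{TV}$ is total variation distance.

### B.1 One Query Separates Many Pairs

**Lemma B.1.** *Let $(p_t,p_t')_{t\le k}$ be any pairs from $\mathcal P$, and put $D_t=\mathrm{TV}(A_{p_t,t},A_{p'_t,t})$. There is $\phi:U\to[-1,1]$ with*
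$$\frac1k\sum_t|\phi(p_t)-\phi(p'_t)|\ge\frac1{2\varepsilon}\Big(\frac1{4nk}\sum_tD_t-4\delta\Big).$$

*Proof.* Choose $E_t\subseteq Y$ with $A_{p_t,t}(E_t)-A_{p'_t,t}(E_t)=D_t$. Let $h_t(x,b)$ be the probability that the round-$t$ answer for $(x,b)$ lies in $E_t$.

For $i\in[M]$, let $b^t_{-i}$ consist of $p_t$-marks for the users $j<i$ and $p'_t$-marks for the users $i<j\le M$. Write $(b^t_{-i},c)$ for this vector with $c$ in position $i$. Switch from $p'_t$-marks to $p_t$-marks one user at a time. Given $x$, step $i$ changes only the probability that $b_i=1$, so
$$D_t=\frac1\kappa\sum_{i=1}^M\mathbb E\Big[(f_{p_t}-f_{p'_t})(x_i)\,\big(h_t(x,(b^t_{-i},1))-h_t(x,(b^t_{-i},0))\big)\Big].\tag{B.2}$$

Now consider the following experiment.

1. Draw $x\sim\pi^N$ and one uniform $i\in[M]$.
2. For each $t$, draw $b^t_{-i}$ as above and a uniform bit $c_t$.
3. Run the curator once, on the schedule $S_t=S(b^t_{-i},c_t)$. Where this set is undefined, use $[n]$ and replace $y_t$ by the default.
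4. Output $z\in\{-1,0,1\}^k$, where $z_t=(2c_t-1)\mathbf 1[y_t\in E_t]$.

By history-obliviousness, $\mathbb E[z_t\mid x,i,b^t_{-i}]$ is half of the difference of the two values of $h_t$ in (B.2). Therefore
$$\mathbb E\big[(f_{p_t}-f_{p'_t})(x_i)\,z_t\big]=\frac{\kappa D_t}{2M}=\frac{D_t}{4n}.$$

Let $Q_u$ be the distribution of $z$ given $x_i=u$. The index $i$, the other values, their marks and the bits $c_t$ are jointly independent of $x_i$, and they determine the schedule. Conditioned on them, $z$ is a post-processing of the curator's answers. So $u\mapsto Q_u$ is $(\varepsilon,\delta)$-LDP. In the notation of Lemma A.2,
$$\frac{D_t}{4n}=\mathbb E_{z\sim Q}\big[z_t\,(\ell_z(p_t)-\ell_z(p'_t))\big]\le\mathbb E_{z\sim Q}\big|\tilde\ell_z(p_t)-\tilde\ell_z(p'_t)\big|+4\delta.$$
Average over $t$, fix a $z$ that achieves at least the expectation, and take $\phi=(\tilde\ell_z-1)/(2\varepsilon)$. ∎

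### B.2 One Distribution over Queries Separates All Far Pairs

**Lemma B.2.** *There is a distribution $\Phi$ on $\{\pm1\}^U$ such that $\mathbb E_{\phi\sim\Phi}|\phi(p)-\phi(p')|\ge\tau$ for every far pair $p,p'$.*

*Proof.* We may assume that far pairs exist. Let $\mu$ be a finitely supported distribution on them, and draw $(p_t,p'_t)$ independently from $\mu$. Then $\mathbb E\frac1k\sum_tD_t\ge\eta$. Lemma B.1 and the bound on $\delta$ give
$$\mathbb E\sup_{\phi\in[-1,1]^U}\frac1k\sum_t|\phi(p_t)-\phi(p'_t)|\ge\frac1{2\varepsilon}\cdot\frac\eta{8n}=2\tau.$$
By Fact A.4, the left side exceeds $\sup_\phi\mathbb E_\mu|\phi(p)-\phi(p')|$ by at most
$$\frac2k\,\mathbb E\sup_\phi\sum_ts_t(\phi(p_t)-\phi(p'_t))=\frac2k\,\mathbb E\,\mathbb E_{u\sim\pi}\Big|\sum_ts_t(f_{p_t}-f_{p'_t})(u)\Big|\le2\sqrt{\frac{2\kappa}k}\le\tau.$$
Here we used Cauchy–Schwarz and $\mathbb E_\pi(f_p-f_{p'})^2\le2\kappa$. So some $\phi$ has $\mathbb E_\mu|\phi(p)-\phi(p')|\ge\tau$. By convexity we may take $\phi\in\{\pm1\}^U$.

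Associate with each far pair the vector $(|\phi(p)-\phi(p')|)_{\phi\in\{\pm1\}^U}$. We have shown that the convex hull of these vectors misses the open convex set of vectors whose coordinates are all below $\tau$. A separating linear functional has nonnegative coefficients, since that set is unbounded below in each coordinate. Normalizing the coefficients gives $\Phi$. ∎

### B.3 Proof of Theorem 4.1

A user with value $u$ draws $\phi\sim\Phi$ and sends $(\phi,w)$, where $w$ is the randomized response to $\phi(u)$. This is $\varepsilon$-LDP. If $u\sim p$, then $\mathbb E[w\mid\phi]=\phi(p)$.

Given $m$ reports, the aggregator picks $\hat p\in\mathcal P$ that minimizes
$$\hat G(q)=\frac1m\sum_j\big(\phi_j(q)^2-2w_j\phi_j(q)\big)$$
to within $\eta\tau^2/2$. It draws a uniform $t\in[k]$ and outputs a sample from $A_{\hat p,t}$.

Let $G(q)=\mathbb E\hat G(q)$. Then $G(q)-G(p)=\mathbb E_\Phi(\phi(q)-\phi(p))^2$. To bound the deviation of $\hat G$ from $G$, put $H=\sum_js_j\phi_j$. For $\lambda>0$ and $q\in\mathcal P$, Jensen's inequality and smoothness give $\lambda H(q)\le\ln(\kappa\,\mathbb E_\pi e^{\lambda H})$. Hence
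$$\mathbb E\sup_qH(q)\le\min_{\lambda>0}\frac{\ln\kappa+\lambda^2m/2}\lambda=\sqrt{2m\ln\kappa}.$$
The map $v\mapsto v^2-2wv$ is $(8/\varepsilon)$-Lipschitz on $[-1,1]$. By Fact A.4,
$$\mathbb E[G(\hat p)-G(p)]\le\mathbb E\sup_q\big(G(q)-\hat G(q)\big)+\frac{\eta\tau^2}2\le\frac{16}\varepsilon\sqrt{\frac{2\ln\kappa}m}+\frac{\eta\tau^2}2.$$
This is at most $\eta\tau^2$ once $m\ge2^{11}\ln\kappa/(\varepsilon^2\eta^2\tau^4)$, which is the stated number of users.

By Markov's inequality, $\mathbb E_\Phi(\phi(\hat p)-\phi(p))^2<\tau^2$ except with probability $\eta$. In that case $\hat p$ and $p$ are not far, by Lemma B.2. The output is then within total variation $\eta$ of $\frac1k\sum_tA_{p,t}$, and (B.1) completes the proof. ∎

### B.4 Proof of Corollary 4.2

Take $\pi$ uniform, $\kappa=2$ and $\eta=1/3$, so that $1/\tau=96\varepsilon n$. By (B.1), any two distinct parities are far. If $k<16/\tau^2$, then $96\varepsilon n>\sqrt k/4$.

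Otherwise Lemma B.2 applies. For $\phi\in\{\pm1\}^U$ we have $\phi(p_c)=\hat\phi(0,0)+\hat\phi(c,1)$ in Fourier notation. By Parseval's identity, the average of $|\hat\phi(c,1)|$ over $c$ is at most $2^{-d/2}$. Averaging Lemma B.2 over distinct pairs $c,c'$ gives $\tau\le2^{1-d/2}$. This proves the lower bound.

For the upper bound, put $\varepsilon_0=\varepsilon/(C\sqrt{k\ln(1/\delta)})$. In each round, output $c$ with probability proportional to $e^{-\varepsilon_0v(c)/2}$, where $v(c)$ is the number of online users that $c$ mislabels. This is $\varepsilon_0$-DP, so Theorem 2.1 gives privacy. Except with probability $2^de^{-n/8}$, every wrong parity has $v(c)\ge n/4$. A wrong parity is then chosen with probability at most $2^de^{-\varepsilon_0n/8}$. So $n=O(d/\varepsilon_0)$ suffices. ∎

## Appendix C: Proof of Theorem 5.2

Replace $\kappa$ by $\max\{\kappa,8\}$. This changes only the constant in the assumption on $N$. After the replacement we have $n\delta\ln\kappa\le3/32$ and $4n\delta\le\eta$. Put $M=2\kappa n$ and $R=\lfloor N/M\rfloor$.

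### C.1 The Protocol

**Public coins.** Draw a fictitious population $x\sim\pi^N$. Let $T$ be the table of the curator's answers on a fixed schedule that lists all $n$-subsets of $[N]$. Draw an independent uniform permutation $\sigma$ of $[N]$, and put
$$X_j=x_{\sigma(j)},\qquad F_r=(\sigma,T,X_1,\dots,X_r).$$
Draw $r$ uniformly from $\{0,M,\dots,(R-1)M\}$ and publish $(r,F_r)$. Let $W=\{r+1,\dots,r+M\}$.

For $j>r$, the value $X_j$ has distribution $\pi$ and is independent of $\sigma$ and of the other $X_i$. So the map from $u$ to the distribution of $F_r$ given $X_j=u$ is $(\varepsilon,\delta)$-LDP. Its likelihood ratio in Lemma A.2 is
$$\ell_j(u)=\Pr[X_j=u\mid F_r]/\pi(u).$$
Let $\tilde\ell_j$ be the clipped version. None of these objects depends on the unknown $p$.

**Users.** A user with value $u$ sends a uniform $j\in W$ and a bit drawn from $\mathrm{Ber}(\tilde\ell_j(u)/(1+e^\varepsilon))$. By Lemma A.3 this is $2\varepsilon$-LDP. If $\delta=0$, then $\tilde\ell_j=\ell_j$, its values are within a factor $e^\varepsilon$ of each other, and $\ell_j(\pi)=1$. In that case the lemma gives $\varepsilon$-LDP.

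**Aggregator.** Define $\lambda$ by $1-e^{-\lambda}=(1+e^\varepsilon)/\kappa$. The right side is below $1/2$, so $\lambda M\le(2\ln2)(1+e)\,2n\le11n$. Draw $K\sim\mathrm{Poisson}(\lambda M)$ and read the first $K$ reports. For $j\in W$, let $B'_j$ be the bit in the first of these reports with index $j$, or $0$ if there is none. Take the first $n$ indices with $B'_j=1$, apply $\sigma$, and output the entry of $T$ for the resulting set. If $K>22n$, or if there are fewer than $n$ such indices, output a default.

By a Chernoff bound, $\Pr[K>22n]\le e^{-11n/3}\le e^{-n/4}$. At this cost we may analyze the protocol with an unlimited supply of users drawn from $p$. Each index is then hit independently with probability $(1+e^\varepsilon)/\kappa$. So, given the public coins, the bits $B'_j$ are independent with means $\tilde\ell_j(p)/\kappa$.

### C.2 Comparison with the True Marks

Give $p$-marks to the fictitious users, and let $B_j$ be the mark of user $\sigma(j)$. Suppose that the aggregator used $(B_j)_{j\in W}$ in place of $(B'_j)_{j\in W}$. Condition on $\sigma$, $r$ and these marks, which are independent of the curator's coins. By Lemma A.1 and the curator's guarantee, the failure probability would be at most $\beta+e^{-n/4}$.

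For $j>r$ we have
$$\Pr[B_j=1\mid F_r]=\sum_u\pi(u)\ell_j(u)\frac{f_p(u)}\kappa=\frac{\ell_j(p)}\kappa.$$
By Lemma A.2, changing the means of the $B'_j$ from $\tilde\ell_j(p)/\kappa$ to $\ell_j(p)/\kappa$ costs at most $M\cdot2\delta/\kappa=4n\delta\le\eta$ in total variation. It remains to show that, on average over the public coins, $(B_j)_{j\in W}$ is within total variation $\eta$ of the product of its conditional marginals.

**The information in one mark.** For $0\le r<N$, let $\psi(r)$ be the mutual information $I(B_j;F_r)$, where $j>r$. It does not depend on $j$, because exchanging two positions after $r$ preserves the distribution of $\sigma$. Taking $j=N$ shows that $\psi$ is nondecreasing. We claim that
$$\kappa\,\psi(r)\le16\varepsilon^2+24\,\delta\ln\kappa.\tag{C.1}$$

Write $L=\ell_j(p)\in[0,\kappa]$, $\tilde L=\tilde\ell_j(p)$ and $D=\mathrm{KL}(\mathrm{Ber}(L/\kappa)\,\|\,\mathrm{Ber}(1/\kappa))$. Then $\psi(r)=\mathbb ED$.

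- If $L\le6$, bounding KL by $\chi^2$ gives $\kappa D\le2(L-1)^2\le4(\tilde L-1)^2+24|L-\tilde L|$.
- If $L>6$, then $L\le2(L-\tilde L)$, and so $\kappa D\le L\ln L\le2|L-\tilde L|\ln\kappa$.

Since $\ln\kappa\ge2$, in both cases $\kappa D\le16\varepsilon^2+12|L-\tilde L|\ln\kappa$. Lemma A.2 now gives (C.1). In particular $M\psi(N-1)\le32\varepsilon^2n+5$.

**Removing the correlations.** Fix $r$. Let $\Gamma_r$ be the expected KL divergence of the distribution of $(B_j)_{j\in W}$ given $F_r$ from the product of its marginals. The chain rule gives
$$\begin{aligned}
\Gamma_r&=\sum_{j\in W}I(B_j;B_{r+1},\dots,B_{j-1}\mid F_r)\\
&\le\sum_{j\in W}I(B_j;X_{r+1},\dots,X_{j-1}\mid F_r)\\
&=\sum_{j\in W}\big(\psi(j-1)-\psi(r)\big)\ \le\ M\big(\psi(r+M-1)-\psi(r)\big).
\end{aligned}$$
The first inequality is data processing: the earlier marks are computed from the earlier values with fresh coins.

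For $r=0,M,\dots,(R-1)M$, these are increments of $\psi$ over disjoint intervals. Hence
$$\mathbb E_r\Gamma_r\le\frac{M\psi(N-1)}R\le\frac{32\varepsilon^2n+5}R\le2\eta^2,$$
by the assumption on $N$. Pinsker's and Jensen's inequalities bound the expected total variation by $\eta$.

Adding up, the failure probability is at most $\beta+2\eta+2e^{-n/4}$. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Theorem 6.2

**Setup.** Draw the public coins once, and let $\mathcal R$ be the resulting randomizer. Fix $u_0\in U$, and draw $z_1,\dots,z_{8m}$ independently from $\mathcal R(u_0)$, also once. Put
$$\theta_j(u)=\frac{\Pr[\mathcal R(u)=z_j]}{(1+e^\varepsilon)\Pr[\mathcal R(u_0)=z_j]}\in[0.098,\,0.732].$$
Suppose that each $z_j$ is kept independently with probability $\theta_j(p)$. Averaged over $z_j$, it is kept with probability $1/(1+e^\varepsilon)\ge1/4$, and the kept reports are independent samples of $\mathcal R(u)$ with $u\sim p$. At least $m$ are kept, except with probability $e^{-m/4}$. So aggregating the first $m$ of them fails with probability at most $\beta+e^{-m/4}$.

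**The curator.** Let $g=\lceil C(\sqrt{k\ln(1/\delta)}/\gamma+\ln(2m/\eta))\rceil$ and $n=16gm$. User $i$ has a permanent state, consisting of a uniform role $j\in[8m]$ and a bit drawn from $\mathrm{Ber}(\theta_j(x_i))$. The state is $\varepsilon$-LDP by Lemma A.3. All answers are computed from the states, so privacy is everlasting.

In a round, let $c_j$ be the number of online users with role $j$, and let $o_j$ be the sum of their bits. Keep $z_j$ with probability $o_j/\max\{c_j,g\}$, clipped to $[1/20,19/20]$. Aggregate the first $m$ kept reports, or output a default if there are too few.

**Accuracy.** All $c_j$ are at least $g$, except with probability $8me^{-g/4}$. Given such roles and the setup, the $o_j$ are independent with distributions $\mathrm{Bin}(c_j,\theta_j(p))$. By Hoeffding's inequality, each ratio is clipped with probability at most $2e^{-g/250}$. So the decisions are within total variation $8m(e^{-g/4}+2e^{-g/250})\le\eta$ of those in the setup.

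**Untrackability.** Adding or removing one state changes one probability by at most $1/g$. Each round is therefore $(40/g)$-DP with respect to replacing one state. Condition on the setup and on all states. The two schedules of Definition 6.1 differ by at most one state in each round, and Theorem 2.1 applies. ∎

### D.2 Proof of Theorem 6.3

**Upper bound.** User $i$ memoizes the randomized response $w_i$ to $x_i$. When online, the user reports $w_i$ plus fresh Gaussian noise of variance $s^2/n$. The answer is the average of the reports. Privacy is everlasting by post-processing, and the mean squared error is at most $B^2/n+s^2/n^2$.

Given all the $w_i$, the noiseless sums in $k$ rounds of the two schedules are at Euclidean distance at most $2B\sqrt k$. By Theorem 2.1, $s=O(B\sqrt{k\ln(1/\delta)}/\gamma)$ suffices for untrackability.

**Lower bound.** Assume that the error is $\alpha\le1/3$, and clip the answers to $[-1,1]$. For each $i\in[n]$, take two users $i^+$ and $i^-$ with values $+1$ and $-1$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[-1,1]$. Then draw independent signs $z_{it}$ with means $\theta_t$. In round $t$, the user $i^+$ is online if $z_{it}=1$, and $i^-$ is online otherwise.

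Let $g_t(\theta)=\mathbb E[y_t\mid\theta_t=\theta]$. This is a polynomial in $\theta$, and $|g_t(\theta)-\theta|\le\alpha$. Differentiating the product distribution of the $z_{it}$ and integrating by parts gives
$$\mathbb E\Big[y_t\sum_i(z_{it}-\theta_t)\Big]=\mathbb E[(1-\theta_t^2)\,g_t'(\theta_t)]=2\,\mathbb E[\theta_t\,g_t(\theta_t)]\ge\frac23-\alpha\ge\frac13.$$
Let $a_{it}$ be the average of $z_{1t},\dots,z_{nt}$ with $z_{it}$ replaced by $-1$, and put
$$Z_i=\sum_t(y_t-a_{it})(z_{it}-\theta_t).$$
Given $\theta_t$, the variable $a_{it}$ is independent of $z_{it}$. Hence $\sum_i\mathbb EZ_i\ge k/3$. Also $|Z_i|\le4k$.

Fix $i$, and modify the experiment in two steps. First change the value of $i^+$ to $-1$. Then let $i^-$ take all the rounds of $i^+$. By privacy and untrackability, for each fixed $(\theta,z)$ and each event $E$,
$$\Pr\nolimits_{\rm original}[E]\le e^{\varepsilon+\gamma}\Pr\nolimits_{\rm modified}[E]+(1+e)\delta.$$

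In the modified experiment, the answers are independent of $(z_{it})_t$ given $\theta$ and the other rows, and the online mean in round $t$ is $a_{it}$. So $\mathbb EZ_i^2\le k\alpha^2$ there. Integrating the upper tail of $Z_i$ shows that, in the original experiment,
$$\mathbb EZ_i\le e^{\varepsilon+\gamma}\alpha\sqrt k+4k(1+e)\delta.$$
Summing over $i$ and using $\delta\le1/(100n)$ gives $k/3\le ne^{\varepsilon+\gamma}\alpha\sqrt k+k/6$. Hence $\alpha\ge\sqrt k/(6e^{\varepsilon+\gamma}n)$. ∎
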